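# A Maximum Principle for the Expressibility of Latent Classification Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theoretical result on latent classification models states that they can approximate any joint distribution of a class variable and a vector of real-valued attributes. The original proof obtains this by citing an approximation theorem for Gaussian mixtures, and the usual proofs of that theorem have two steps: (i) the target density is smoothed by convolution, and (ii) the convolution is replaced by a finite mixture. In this paper we give a self-contained proof that needs neither step. The approximation error is a convex function of the target density, and it is unchanged by translation and rescaling. A few lines show that such a function is constant, and since it vanishes at a Gaussian, it vanishes everywhere. We obtain approximation in total variation whenever the attributes have densities, and weak approximation without any assumptions. We also give a short proof that the linear model represents class-conditional Gaussians exactly, without the original rank condition.

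**Keywords:** classification, latent variables, Gaussian mixtures, universal approximation, convexity

## 1. Introduction

A generative classifier predicts the class of an instance from a model of the joint distribution of the class and the attributes. The set of models available to it therefore limits what it can learn, however large the database is. For Naïve Bayes models this limit is severe, since no dependence among the attributes of a given class can be expressed.

Langseth and Nielsen (2005) introduced *latent classification models* (LCMs) to lift this restriction. Their main theoretical result (their Proposition 6) is that LCMs approximate every joint distribution arbitrarily well. They also show (their Proposition 4) that linear LCMs represent class-conditional Gaussians exactly. The proof of the main result observes that LCMs contain Gaussian mixtures, and then refers to Bishop (1995) for the approximation power of such mixtures. All of the analysis thus lies in the cited statement, which is moreover needed for components with *diagonal* covariance matrices.

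In this paper we prove the whole result, including the cited statement, by a short convexity argument. Instead of constructing a good mixture for a given density, we show that all densities are equally hard to approximate. Since a Gaussian is matched without error, this settles the question. The argument uses only the definition of the Lebesgue integral and the basic properties of Lebesgue measure, and the formula for the Gaussian density never appears.

## 2. Approximation by Gaussian mixtures

We write $\boldsymbol X=(X_1,\dots,X_n)$ for the attributes and $Y$ for the class variable, which takes the values $1,\dots,K$ with probabilities $p_1,\dots,p_K$. A *density* is a probability density on $\mathbb R^n$, and $\|f\|=\int|f(\boldsymbol x)|\,d\boldsymbol x$. All mixtures are finite, and all cubes have sides parallel to the axes. A *histogram* is a mixture of uniform densities on cubes.

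Let $\mathcal G$ be the set of densities of mixtures of spherical Gaussians $\mathcal N(\boldsymbol\eta,\sigma^2\boldsymbol I)$, $\sigma>0$. The *approximation error* of a density $f$ is

$$d(f)=\inf_{g\in\mathcal G}\|f-g\|\in[0,2].$$

That Gaussian mixtures approximate arbitrary densities has long been quoted as a folk theorem; see the review by Nguyen and McLachlan (2019). Bacharoglou (2010) proves precise versions on the real line, and Nguyen et al. (2020) treat higher dimensions and other component densities. For an arbitrary density $f$, the standard approach first replaces $f$ by its convolution with a narrow kernel, which is close to $f$ by the theorem on approximate identities. The convolution is then approximated by a finite mixture, either (i) by duality or (ii) by discretization. Nguyen et al. (2023, Lemma 3) take the former route, using Hahn–Banach separation and the description of the dual of $L^1$. Nguyen et al. (2025, proof of Lemma 1) take the latter, partitioning a large cube into small cells and estimating the cells and the tail separately.[1]

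If only weak convergence is wanted, a well-known short argument is available: round the attributes to finitely many values and add a little Gaussian noise. This gives no control of the densities, however, and it is the densities that a Bayes classifier compares.

Two older ideas lie behind our approach. The first is that, when approximating by translates and dilates of one function, a small gain on the indicator of a cube can be rescaled to every cell of a step function and then repeated on the remainder. Filippov and Oswald (1995) use this to construct series expansions in $L^p$. Their coefficients may have either sign, so the expansions need not be mixtures. The second is the maximum principle for convex functions: a convex function that attains its maximum at a relative interior point of a convex set is constant on that set (Rockafellar, 1970, Theorem 32.1). We use the one-line argument behind the second idea in place of the repetition in the first, and we invoke neither result. We are not aware of an earlier proof of the mixture theorem along these lines.

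## 3. Expressibility of latent classification models

### 3.1. The linear model

In a linear LCM, the class influences the attributes only through a vector $\boldsymbol Z$ of $q$ latent variables:

- Given $Y=j$, the vector $\boldsymbol Z$ has distribution $\mathcal N(\boldsymbol\mu_j,\boldsymbol\Gamma_j)$, with $\boldsymbol\Gamma_j$ diagonal.
- Given $Y$ and $\boldsymbol Z=\boldsymbol z$, the vector $\boldsymbol X$ has distribution $\mathcal N(\boldsymbol L\boldsymbol z,\boldsymbol\Theta)$, with $\boldsymbol\Theta$ diagonal.

Variances are allowed to be zero.[2] The following is Proposition 4 of Langseth and Nielsen (2005), without their assumption that one of the covariance matrices has full rank. All proofs are collected in Appendix A.

**Proposition 1.** *If $\boldsymbol X$ is Gaussian, possibly degenerate, given each value of $Y$, then the distribution of $(Y,\boldsymbol X)$ is that of a linear LCM with $q=nK$.*

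We keep the original device of reserving $n$ latent variables for each class. The difference is that we define $\boldsymbol Z$ as a function of $(Y,\boldsymbol X)$ from which $\boldsymbol X$ can be recovered. There are then no moments to match.

### 3.2. The non-linear model

A general LCM also has a mixture variable $M$ with finitely many states:

- Given $Y=j$, the variables $M$ and $\boldsymbol Z$ are independent, $M=m$ has probability $p_{m,j}\ge0$, and $\boldsymbol Z$ is distributed as above.
- Given $Y$, $M=m$ and $\boldsymbol Z=\boldsymbol z$, the vector $\boldsymbol X$ has distribution $\mathcal N(\boldsymbol L_m\boldsymbol z+\boldsymbol\eta_m,\boldsymbol\Theta_m)$, with $\boldsymbol\Theta_m$ diagonal.

As Langseth and Nielsen observe, setting every $\boldsymbol L_m$ to zero leaves a Gaussian mixture for each class. The substance of their result is therefore the following statement.

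**Proposition 2.** *For every density $f$ we have $d(f)=0$.*

The proof rests on the fact that a uniform density on a cube plays two roles. On the one hand, every histogram is a mixture of such densities. They all have the same error $\delta$, so no density has an error above $\delta$. On the other hand, every histogram occurs as a *component* of such a density, so no histogram has an error below $\delta$.

*Example 3.* Let $n=1$, and let $h$ be a histogram within distance $0.001$ of the standard Gaussian density, supported in $[-4,4]$ and of height at most $1/2$. The uniform density $u$ on $[-4,4]$ has height $1/8$, so $u=\frac14h+\frac34r$ for some density $r$. Nothing is known about $r$ except that $d(r)\le\delta$, but this is enough:

$$\delta=d(u)\le\tfrac14\cdot0.001+\tfrac34\,\delta .$$

Hence $\delta\le0.001$, and the same bound holds for the error of every density on the line.

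Langseth and Nielsen do not specify a mode of approximation in their Proposition 6. We therefore prove it both as a statement about densities and as a statement about arbitrary distributions.

**Proposition 4.** *Let $(Y,\boldsymbol X)$ have any distribution on $\{1,\dots,K\}\times\mathbb R^n$.*

*(a) Suppose that $\boldsymbol X$ has a density $f_j$ given $Y=j$, for each $j$. Then for every $\varepsilon>0$ there is an LCM with the same class probabilities whose class-conditional densities $g_j$ satisfy $\|f_j-g_j\|<\varepsilon$ for all $j$. In particular, the two joint distributions are within $\varepsilon$ in total variation.*

*(b) In all cases, there is a sequence of LCMs whose distributions over the class and the attributes converge weakly to that of $(Y,\boldsymbol X)$.*

*One latent variable suffices in both parts.*

No conditions on continuity, support or moments are imposed.[3] Weak convergence in (b) cannot be replaced by convergence in total variation. For instance, the Cantor distribution on $\mathbb R$ has no atoms and is carried by a null set, so it is singular to every finite mixture of Gaussians, degenerate or not.

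## 4. Comparison with earlier proofs

The passage from mixtures to LCMs is the same in any proof of Proposition 4, so the comparison concerns Proposition 2. Table 1 lists what each proof of it requires.

*Table 1.* Tools used to approximate an arbitrary density.

| Proof | Smoothing step | Passage to a finite mixture |
|---|---|---|
| Duality (Nguyen et al., 2023) | Theorem on approximate identities | Hahn–Banach separation, the dual of $L^1$, Fubini's theorem |
| Discretization (as in Nguyen et al., 2025) | Theorem on approximate identities | Continuity of translation in $L^1$, Minkowski's integral inequality, cell and tail estimates |
| Appendix A | None | Denseness of histograms, convexity of $d$ |

The denseness of histograms is not an additional cost. The theorem on approximate identities is normally deduced from the continuity of translation in $L^1$, which is in turn deduced from the denseness of step functions or of continuous functions with compact support. Our proof uses only this first link of the chain, and Appendix A includes its proof. There is no bandwidth to choose, no mesh to adapt to the bandwidth, and no iterated integral.

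The longer proofs do give information that Proposition 4 does not ask for. They extend to other norms, and for smooth targets they lead to rates of approximation. We make no claim to simplify those results.

## 5. Conclusion

We have given complete proofs of both expressibility results for latent classification models. The exact representation of class-conditional Gaussians follows by defining the latent variables directly from the class and the attributes. Universal approximation follows because a continuous convex function on the densities that is invariant under translation and rescaling must be constant. As nothing else about Gaussians is used, the same proof shows that every non-empty convex set of densities that is closed under translation and rescaling is dense among all densities.

## Appendix A: Proofs

**Proof of Proposition 1:** Fix a class $j$, and apply the Gram–Schmidt process to the attributes, with all moments taken conditionally on $Y=j$:

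$$W_i=X_i-\sum_{l<i,\ \operatorname{Var}(W_l)>0}\frac{\operatorname{Cov}(X_i,W_l)}{\operatorname{Var}(W_l)}\,W_l .$$

The $W_i$ are uncorrelated, since a variable of variance zero is uncorrelated with every other. Also, $\boldsymbol W=\boldsymbol T_j\boldsymbol X$ for a triangular matrix $\boldsymbol T_j$ with unit diagonal.

Let $\boldsymbol Z$ consist of $K$ blocks of length $n$, where block $j$ equals $\boldsymbol T_j\boldsymbol X$ if $Y=j$ and $\boldsymbol 0$ otherwise. Given $Y$, the vector $\boldsymbol Z$ is Gaussian with a diagonal covariance matrix. Moreover,

$$\boldsymbol X=[\,\boldsymbol T_1^{-1}\mid\cdots\mid\boldsymbol T_K^{-1}\,]\,\boldsymbol Z$$

holds identically. Thus $(Y,\boldsymbol Z,\boldsymbol X)$ is a linear LCM with $\boldsymbol\Theta=\boldsymbol 0$. □

**Proof of Proposition 2:** We first recall why the histograms are dense among the densities. By the definition of the integral, a density $f$ is an $L^1$-limit of finite non-negative combinations of indicators of sets of finite measure. Each such set differs by arbitrarily small measure from a finite union of disjoint cubes: take an open superset of nearly the same measure, split it into countably many half-open dyadic cubes, and keep sufficiently many of them. Hence $f$ is an $L^1$-limit of finite non-negative combinations $s_k$ of indicators of cubes. Since $\|s_k\|\to1$, the histograms $s_k/\|s_k\|$ also converge to $f$.

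By the triangle inequality, $|d(f)-d(f')|\le\|f-f'\|$, so $d$ is continuous. It is convex, being the distance to the convex set $\mathcal G$. For $\boldsymbol a\in\mathbb R^n$ and $\sigma>0$, the map $f\mapsto\sigma^{-n}f((\cdot-\boldsymbol a)/\sigma)$ preserves distances and takes $\mathcal G$ onto itself, so it leaves $d$ unchanged.

Consequently, all uniform densities on cubes have the same error $\delta$. Convexity gives $d\le\delta$ on the histograms, and continuity then gives

$$d(f)\le\delta\quad\text{for every density } f. \tag{1}$$

Now let $h$ be any histogram, and let $u$ be the uniform density on a cube containing its support. As $h$ is bounded, $th\le u$ for some $t\in(0,1)$. Then $r=(u-th)/(1-t)$ is a density and $u=th+(1-t)r$. By convexity and (1),

$$\delta=d(u)\le t\,d(h)+(1-t)\,\delta ,$$

so $d(h)\ge\delta$. Thus $d=\delta$ on the histograms, and by continuity on all densities. Since $d$ vanishes at a Gaussian in $\mathcal G$, we have $\delta=0$. □

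**Proof of Proposition 4:** (a) By Proposition 2, choose $g_j\in\mathcal G$ with $\|f_j-g_j\|<\varepsilon$. List all the components of $g_1,\dots,g_K$ as $\mathcal N(\boldsymbol\eta_m,\sigma_m^2\boldsymbol I)$, and let $p_{m,j}$ be the weight of component $m$ in $g_j$, which is zero if the component is absent. Take $q=1$, let $Z$ be standard Gaussian in every class, and put $\boldsymbol L_m=\boldsymbol 0$ and $\boldsymbol\Theta_m=\sigma_m^2\boldsymbol I$. With class probabilities $p_j$, this is an LCM with class-conditional densities $g_j$. The probability it gives to any event concerning $(Y,\boldsymbol X)$ differs from the true one by at most $\sum_jp_j\|f_j-g_j\|<\varepsilon$.

(b) Let $\boldsymbol U$ be uniform on $[0,1)^n$ and independent of $(Y,\boldsymbol X)$, and put $\boldsymbol X^{(k)}=(\lfloor k\boldsymbol X\rfloor+\boldsymbol U)/k$, rounding each coordinate down. Given each class, $\boldsymbol X^{(k)}$ has a density, which is constant on the cells of a grid. Each coordinate of $\boldsymbol X^{(k)}$ is within $1/k$ of that of $\boldsymbol X$. Apply (a) to $(Y,\boldsymbol X^{(k)})$ with $\varepsilon=1/k$, and let $Q_k$ be the resulting distribution over the class and the attributes. For every continuous $\psi$ with $|\psi|\le1$,

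$$\Big|\int\psi\,dQ_k-\mathbb E\,\psi(Y,\boldsymbol X)\Big|\le\frac1k+\mathbb E\,\big|\psi(Y,\boldsymbol X^{(k)})-\psi(Y,\boldsymbol X)\big|,$$

and the right-hand side tends to zero by bounded convergence. □

## Notes

1. Their lemma is stated in $L^p$ for $1<p<\infty$, but the discretization in the first step of its proof applies equally to $p=1$.
2. The original proof for the linear model also takes $\boldsymbol\Theta=\boldsymbol 0$ and has zeros on the diagonals of the $\boldsymbol\Gamma_j$. The models constructed for our Proposition 4 have only positive variances.
3. Both approximation statements also hold for *tied* models, in which $\boldsymbol\Theta_m$ does not depend on $m$, if we allow $q=n$. With $\sigma=\min_m\sigma_m$, take $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,\boldsymbol I)$, $\boldsymbol\Theta_m=\sigma^2\boldsymbol I$ and $\boldsymbol L_m=(\sigma_m^2-\sigma^2)^{1/2}\boldsymbol I$. This gives the same densities $g_j$.

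## References

Bacharoglou, A. G. (2010). Approximation of probability distributions by convex mixtures of Gaussian measures. *Proceedings of the American Mathematical Society, 138*, 2619–2628.

Bishop, C. M. (1995). *Neural networks for pattern recognition*. Oxford, UK: Oxford University Press.

Filippov, V. I., & Oswald, P. (1995). Representation in $L_p$ by series of translates and dilates of one function. *Journal of Approximation Theory, 82*, 15–29.

Langseth, H., & Nielsen, T. D. (2005). Latent classification models. *Machine Learning, 59*, 237–265.

Nguyen, H. D., & McLachlan, G. J. (2019). On approximations via convolution-defined mixture models. *Communications in Statistics – Theory and Methods, 48*. arXiv:1611.03974.

Nguyen, H. D., Nguyen, T., Westerhout, J., & Guo, X. (2025). Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.

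Nguyen, T., Chamroukhi, F., Nguyen, H. D., & McLachlan, G. J. (2023). Approximation of probability density functions via location-scale finite mixtures in Lebesgue spaces. *Communications in Statistics – Theory and Methods, 52*. arXiv:2008.09787.

Nguyen, T., Nguyen, H. D., Chamroukhi, F., & McLachlan, G. J. (2020). Approximation by finite mixtures of continuous density functions that vanish at infinity. *Cogent Mathematics & Statistics, 7:1*, 1750861.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton, NJ: Princeton University Press.
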